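\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\hh}{\hat h}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Rectangular $\beta$-Wishart ensembles at finite size: total variation distance and pointwise corrections to the crossover density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allez, Bouchaud, Majumdar and Vivo computed the limiting spectral density $\rho_c$ of the $\beta$-Wishart ensemble of sizes $N\le M$ when $\beta=2c/M$ with $c$ fixed. We prove that their density, taken at $c=\beta M/2$, approximates the unsmoothed mean density far beyond this regime. Suppose that $N/M$ stays away from $0$ and $1$, and fix $c_0>0$ and $\beta_0<2$. Then the total variation distance between the two densities is of exact order $1/M$, uniformly in $2c_0/M\le\beta\le\beta_0$. This rate fails at $\beta=2$. The proof gives pointwise estimates, uniform in the same range, in the bulk, at both edges and in the tails.
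\end{abstract}

\section{Introduction}

The eigenvalues of a Wishart matrix built from an $M\times N$ Gaussian data matrix form a gas of $N$ charges with logarithmic repulsion. Its inverse temperature, the Dyson index $\beta$, can be given any positive value \cite{DE}. The mean density $\rho$ of the gas has mostly been studied in two regimes.

\begin{enumerate}
\item When $\beta$ is fixed, the limit is the Mar\v cenko-Pastur law. Loop equations give corrections to all orders after integration against a smooth test function \cite{BG,FRW}. For $\beta=2$ the distribution function converges at rate $1/N$ \cite{GT}. The density itself carries oscillations of order $N^{-2/\beta}$, computed for fixed $M-N$ in \cite{FFG} for the classical values of $\beta$ and in \cite{DF} for even $\beta$.

\item When $c=\beta M/2$ is fixed, entropy competes with energy. The limit is the crossover density $\rho_c$ found by Allez, Bouchaud, Majumdar and Vivo \cite{ABMV}, following the Gaussian case \cite{ABG}. Weak convergence to $\rho_c$ was proved by Trinh and Trinh \cite{TT}, and the moments of the $1/N$ correction were studied by Forrester and Mazzuca \cite{FM}. For local statistics in this regime see \cite{NT,Lam}.
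\end{enumerate}

Between these regimes, Dworaczek Guera, Lambert and Peilen \cite{DLP} recently expanded smooth linear statistics in powers of $1/N$ and $1/(N\beta)$. They treat analytic one-cut potentials, with $N\beta$ larger than every power of $\ln N$, and they prove local laws when $N\beta$ exceeds a power of $N$. They remark that the thermal equilibrium measure, which here is $\rho_c$, should give a more precise centring, but that it is poorly understood in one dimension.

We show that $\rho_c$ approximates the density itself, with no smoothing, throughout the passage from the second regime to the first. Our central result (Theorem \ref{thTV}) is
\begin{equation}\label{main}
\frac kM\le\int_0^\infty|\rho(x)-\rho_c(x)|\,dx\le\frac CM,\qquad c=\frac{\beta M}2 .
\end{equation}
It holds for $q_0\le N/M\le1-q_0$, $c\ge c_0$ and $\beta\le\beta_0<2$, with constants $k,C>0$ depending only on the positive numbers $q_0,c_0,\beta_0$. The upper bound is false at $\beta=2$. Theorems \ref{thEdge} and \ref{thBulk} give pointwise estimates that together cover every $x>0$, under the same assumptions but with any finite $\beta_0$. To our knowledge \eqref{main} is new even for fixed $c$.

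The starting point is a closed linear system of $N$ differential equations, whose first unknown determines $\rho$. It belongs to the family of systems for Selberg correlation integrals obtained by Aomoto's method \cite{Aom,FR}, which were applied to resolvents in \cite{RF}. We read it as a wave equation on the sites $1,\dots,N$ and prove stability estimates for it that are uniform in $\beta$. They use the classical WKB method and exponential weights in the spirit of Combes and Thomas \cite{CT}.

Section \ref{secModel} introduces the ensemble and the linear system. Section \ref{secEdge} treats the edges and the tails, and section \ref{secBulk} the interior of the spectrum. We prove \eqref{main} in section \ref{secTV} and conclude in section \ref{secConcl}.

\section{$\beta$-Wishart ensembles}\label{secModel}

\subsection{Mean density and crossover density}

Let $N\ge1$ be an integer, $M>N$ a real number and $\beta>0$. We denote by $\rho$ the one-particle marginal of the probability density
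\begin{equation}\label{jpdf}
\frac1Z\prod_{i=1}^N x_i^{\frac\beta2(M-N+1)-1}e^{-\beta Mx_i/2}\prod_{i<j}|x_i-x_j|^\beta,\qquad x_i>0 .
\end{equation}
The additional CIR parameter of \cite{ABMV} only changes the power of $x_i$, so it can be absorbed into $M$ and a change of scale. We set
\[
q=\frac NM,\qquad c=\frac{\beta M}2,\qquad \eps=\frac1M,\qquad h=\frac1c,\qquad x_\pm=(1\pm\sqrt q)^2 ,
\]
so that $\eps/h=\beta/2$. Throughout the paper we fix $q_0,c_0,\beta_0>0$ and assume
\begin{equation}\label{H}
q_0\le q\le1-q_0,\qquad c\ge c_0,\qquad \beta\le\beta_0 .
\end{equation}
The positive constants $C$ (large) and $k$ (small), and those implied by $O(\cdot)$ and $\asymp$, depend only on $q_0,c_0,\beta_0$ and on other quantities declared fixed. In particular $\eps\le Ch$ and $h\le C$.

In this normalization the crossover density of \cite{ABMV} is
\begin{equation}
\rho_c(x)=\frac{c}{\Gamma(c)\Gamma(cq+1)}\,
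\frac{(cx)^{c(1-q)-1}e^{-cx}}{|\Psi(cq,1-c+cq;\,cxe^{-i\pi})|^2},
\end{equation}
where $\Psi$ is Tricomi's function. It is a probability density with finite moments, and
\[
\int_0^\infty\frac{\rho_c(x)\,dx}{z-x}=-\frac1{cq}\,\partial_z\ln\Psi(cq,1-c+cq;-cz)
\]
(\cite{ILV}; see also \cite[Lemma 2.1]{TT}). Define
\[
w(z)=q\int_0^\infty\frac{x\rho_c(x)}{z-x}\,dx,\qquad \omega=\frac w{\sqrt q}.
\]
Then $z\partial_z\ln\Psi=-c(q+w)$, and Kummer's equation for $\Psi$ becomes the Riccati equation of \cite{ABMV}:
\begin{equation}\label{ric}
hz\,w'=w^2+(1+q-z)w+q .
\end{equation}
In the upper half-plane $\Im w\le0$.

\subsection{A closed linear system}

Let $e_p$ be the elementary symmetric polynomial of degree $p$, and put
\[
F_p(z)=\frac{p!}{M^p}\,\mathbb E\,e_p\Big(\frac{x_1}{z-x_1},\dots,\frac{x_N}{z-x_N}\Big),
\]
so that $F_0=1$ and $F_{N+1}=0$. Put also
\[
d(s)=1+q-2s,\quad b(s)=\sqrt{(q-s)(1-s)},\quad d_p=d(p\eps)+\eps,\quad b_p=b(p\eps).
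\]
An integration by parts, given in Appendix \ref{app}, yields
\begin{equation}\label{sys}
\frac hp\,zF_p'=F_{p+1}+(d_p-z)F_p+b_{p-1}^2F_{p-1},\qquad 1\le p\le N .
\end{equation}
The $F_p$ therefore continue analytically from the upper half-plane across $(0,\infty)$. Values on this half-line are always taken from above.

Set $f_p=F_p/(b_0\cdots b_{p-1})$. Then \eqref{sys} reads $\cL f=0$, where
\[
(\cL y)_p=\frac hp\,zy_p'+(z-d_p)y_p-b_py_{p+1}-b_{p-1}y_{p-1},\qquad1\le p\le N .
\]
Note that $b_0=\sqrt q$ and $b_N=0$. By \eqref{ric}, the difference $u_p=f_p-\omega^p$ satisfies $u_0=0$ and $\cL u=r$, with
\begin{equation}\label{r}
r_p=(b_p-\sqrt q)\,\omega^{p+1}+(d_p-1-q)\,\omega^p+(b_{p-1}-\sqrt q)\,\omega^{p-1}.
\end{equation}
The three coefficients are real and $O(p\eps)$. Stieltjes inversion gives
\begin{equation}\label{inv}
\rho(x)-\rho_c(x)=-\frac{\Im u_1(x)}{\pi\sqrt q\,x}.
\end{equation}

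For a sequence $y$ with $y_0=0$ we write $\|y\|_j^2=\sum_{p=1}^Np^j|y_p|^2$. The scalar product $\langle y,r\rangle=\sum\bar y_pr_p$ satisfies $|\langle y,r\rangle|\le\|y\|_{-1}\|r\|_1$. Let $J$ be the $N\times N$ symmetric tridiagonal matrix with diagonal $d_p$ and off-diagonal $b_p$. Along any path $z(t)$ we have the energy identity
\begin{equation}\label{energy}
\frac h2\frac d{dt}\|y\|_{-1}^2=\Re\Big[\frac{\dot z}z\Big(\langle y,Jy\rangle-z\|y\|_0^2+\langle y,\cL y\rangle\Big)\Big].
\end{equation}

The numbers $d(s)\pm2b(s)=(\sqrt{1-s}\pm\sqrt{q-s})^2$ lie in $[x_-,x_+]$. By averaging, so do the numbers $d_p\pm(b_p+b_{p-1})$. Hence
\[
Q_\pm(y):=\pm\langle y,(x_\pm-J)y\rangle\ge\sum_{p=0}^{N-1}b_p|y_{p+1}\mp y_p|^2 ,
\]
and in particular $J\ge0$. For $p\le N/2$, Cauchy--Schwarz gives $|y_p|^2\le CpQ_\pm(y)$. Splitting the sum $\|y\|_{-1}^2$ at $p=\min(\ell,N/2)$, we obtain
\begin{equation}\label{poinc}
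Q_\pm(y)+\ell^{-2}\|y\|_0^2\ge k\,\ell^{-1}\|y\|_{-1}^2\qquad(0<\ell\le CN).
\end{equation}
We will use this only for $\ell\le Ch^{-1/3}$, which \eqref{H} allows.

\section{Crossover at the edges and in the tails}\label{secEdge}

Define
\[
\kappa(z)=\min_\pm|z-x_\pm|+h^{2/3}.
\]
The sign $\pm$ will refer to the nearest edge. In the next two subsections $z=\zeta^2$, where $\zeta=\zeta_0+it$, $t\ge0$, and $\zeta_0$ lies in a fixed compact subset of $(0,\infty)$. Along such a parabola $\kappa(z)\asymp\kappa(\zeta_0^2)+t+t^2$.

\subsection{Preliminary bounds on the Riccati solution}

\begin{lemma}\label{lemw}
Let $D=1-|\omega|^2$. Then
\[
|\omega\mp1|\le C\sqrt\kappa,\qquad D\ge k\Big(\frac t{\sqrt\kappa}+\frac h\kappa\Big).
\]
\end{lemma}

\begin{proof}
Equation \eqref{ric} gives
\[
\frac h4\,\partial_t|\omega|^2=t|\omega|^2+\frac{t|\omega|^2}{|\zeta|^2}\big(1+q+2\sqrt q\,\Re\omega\big)
+\sqrt q\,D\,\frac{t\Re\omega+\zeta_0\Im\omega}{|\zeta|^2}.
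\]
As long as $D\ge0$ the middle term is nonnegative, and so
\begin{equation}\label{Dineq}
-h\,\partial_tD\ge4t-C(t+|\Im\omega|)\,D .
\end{equation}
Since $\omega\to0$ as $t\to\infty$, it follows that $D>0$ for all $t\ge0$. In particular the meromorphic continuation of $w$ has no pole on $(0,\infty)$.

For the first bound we may assume that $\kappa=\kappa(z)$ is small. The function $G=1/(\pm1-\omega)$ satisfies $\Im G\le0$ and
\[
hz\,G'=\sqrt q+(x_\pm-z)\,\omega\,G^2 .
\]
Suppose that $|G(z)|\le a^2/\sqrt\kappa$ for a small constant $a$. Move vertically upwards from $z$ over a distance $ah/\sqrt\kappa\le a\kappa$. By continuity $|G|\le Ca/\sqrt\kappa$ all along, because this bound makes the last term $O(a^2)$ and gives $|G'|\le C/h$. Hence $\Re G'\ge k/h$ on the segment, and at its end $\Im G\ge(ka-a^2)/\sqrt\kappa>0$. This contradiction proves the first bound.

Now \eqref{Dineq} gives $-h\partial_tD\ge4t-C\sqrt\kappa\,D$. We integrate from $t+h/\sqrt\kappa$, where $D>0$, down to $t$. On this interval $\kappa$ changes by a bounded factor, and the second bound follows.
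\end{proof}

\subsection{A first comparison via the energy identity}

\begin{lemma}\label{lemu}
For bounded $z$ as above, $\|u(z)\|_{-1}\le C\beta\,\kappa(z)^3/h^2$.
\end{lemma}

\begin{proof}
Let $z$ correspond to $t=t_0$, and write $\kappa=\kappa(z)$. Since $J\ge0$, \eqref{energy} gives
\[
\frac h4\,\partial_t\|u\|_{-1}^2\ge t\|u\|_0^2-\frac{|\langle u,r\rangle|}{|\zeta|}.
\]
We have $u\to0$ as $t\to\infty$. By \eqref{r}, $\|r\|_0^2\le C\eps^2D^{-3}$ and $\|r\|_1\le C\eps D^{-2}$.

For $t\ge t_0+\kappa$, Lemma \ref{lemw} gives $D\ge k\min(1,\sqrt t)$. There we bound the right-hand side below by $-\|r\|_0^2/(4t|\zeta|^2)$. Integrating, we find at $t=t_0+\kappa$ that
\[
\|u\|_{-1}^2\le C\eps^2h^{-1}\kappa^{-3/2}\le C\beta^2 .
\]
For $t_0\le t\le t_0+\kappa$ we use $h\,\partial_t\|u\|_{-1}\ge-C\|r\|_1$ and $D\ge kh/\kappa$. This interval adds at most $C\eps\kappa^3/h^3$ to $\|u\|_{-1}$. Since $\kappa^3\ge h^2$, the lemma follows.
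\end{proof}

\subsection{From the energy to the density}

The trivial bound $|y_1|\le\|y\|_{-1}$ is too weak near an edge. The next lemma gains a factor $\sqrt\kappa$.

\begin{lemma}\label{lempt}
Let $x\in[x_-/2,2x_+]$, $\ell\asymp\kappa(x)^{-1/2}$, and $x_t=x\exp(\mp ht/\sqrt q)$ for $0\le t\le\ell$. Let $y$ be a sequence of $C^1$ functions with $y_0=0$, and put
\[
H(t)^2=\sum_pp^{-1}e^{-p/(1+\ell)}|y_p(x_t)|^2 .
\]
Then
\[
|y_1(x)|\le\frac C{\ell^2}\int_0^\ell H(t)\,dt+C\ell\,\sup_{p,t}\,e^{-p/(2+2\ell)}|(\cL y)_p(x_t)| .
\]
\end{lemma}

\begin{proof}
Note that $|x_t-x|\le Ch^{2/3}$, $\ell\ge k$ and $\eps\ell^3\le C$. Put $Y_p(t)=(\pm1)^py_p(x_t)$, and $Y_p=0$ for $p>N$. For all $p\ge1$,
\[
-p^{-1}\dot Y_p=Y_{p+1}-2Y_p+Y_{p-1}+B_p,
\]
where
\[
|B_p|\le C(\ell^{-2}+p\eps)\big(|Y_{p-1}|+|Y_p|+|Y_{p+1}|\big)+C|(\cL y)_p| ,
\]
the last term being absent for $p>N$.

We test this equation against $P_p(t)=t^{p-1}/(1+t)^{p+1}$, the law of the critical birth and death process \cite{Ken}. It satisfies $P_p(0)=\mathbf 1_{p=1}$ and
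\[
\dot P_p=(p+1)P_{p+1}-2pP_p+(p-1)P_{p-1}.
\]
Therefore
\[
Y_1(0)=\sum_pP_p(t)Y_p(t)+\int_0^t\sum_pp\,P_pB_p\,dt' .
\]
We have $P_p(t)\le e\,(1+t)^{-2}e^{-p/(1+t)}$. For $t\le\ell$ this gives $\sum pP_p\,e^{p/(2+2\ell)}\le C$ and, by Cauchy--Schwarz,
\[
\sum_pp^jP_p\big(|Y_{p-1}|+|Y_p|+|Y_{p+1}|\big)\le C(1+t)^{j-1}H(t),\qquad j=0,1,2 .
\]
Insert these bounds and average over $t\in[\ell/2,\ell]$.
\end{proof}

\subsection{The density near and beyond the edges}

Take first a point $x\in[x_-/2,2x_+]$ with $\kappa(x)\le Ch^{2/3}$. We apply Lemma \ref{lempt} to $u$, using Lemma \ref{lemu} and $|r_p|\le Cp\eps$. This gives
\begin{equation}\label{edge}
|u_1(x)|\le C\beta h^{1/3}.
\end{equation}

Outside $[x_-,x_+]$ we use the variable
\[
T=c^{2/3}(x-x_+)\quad(x\ge x_+),\qquad T=c^{2/3}\ln(x_-/x)\quad(x\le x_-).
\]
For $T\le1$, Lemma \ref{lemw} gives $1-|\omega|\ge kh^{1/3}$ and $|\Im\omega|\le Ch^{1/3}$. For $T\ge1$ we have $|x-x_\pm|\ge kh^{2/3}$, and by \eqref{ric}
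\[
\pm hx\,|\omega|'\le\sqrt q\,(1-|\omega|)^2-|x-x_\pm|\,|\omega| .
\]
The right-hand side is negative when $1-|\omega|$ is a small enough multiple of $h^{1/3}$. Thus $1-|\omega|\ge kh^{1/3}$ for all $T\ge0$. The imaginary part of \eqref{ric} reads
\[
hx\,(\Im\omega)'=(2\sqrt q\,\Re\omega+1+q-x)\,\Im\omega ,
\]
and it now gives $|\Im\omega|\le Ch^{1/3}e^{-kT}$. Since $|\Im\omega^p|\le p|\omega|^{p-1}|\Im\omega|$, we deduce from \eqref{r} that
\begin{equation}\label{imr}
|\Im r_p|\le C\eps p^2h^{1/3}e^{-kT},\qquad\|\Im r\|_1\le C\beta h^{1/3}e^{-kT}.
\end{equation}

On the real axis $U=\Im u$ solves $\cL U=\Im r$. For $T\ge1$, \eqref{poinc} gives
\[
\pm\langle U,(x-J)U\rangle=Q_\pm(U)+|x-x_\pm|\,\|U\|_0^2\ge kh^{1/3}(1+x)\|U\|_{-1}^2 .
\]
By \eqref{energy} and \eqref{imr}, $\partial_T\|U\|_{-1}\le-k\|U\|_{-1}+C\beta e^{-kT}$ there. Using Lemma \ref{lemu} for $T\le1$, we get $\|U\|_{-1}\le C\beta e^{-kT}$ for all $T\ge0$.

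Let $x\in[x_-/2,2x_+]$. Bounded values of $T$ are covered by \eqref{edge}. For large $T$ we apply Lemma \ref{lempt} to $U$, noting that $T$ varies by $O(1)$ along $x_t$. With \eqref{imr} this gives $|U_1|\le C\beta h^{1/3}(1+T)e^{-kT}$. For $x\notin[x_-/2,2x_+]$ we have $T\ge kh^{-2/3}$, so $|U_1|\le\|U\|_{-1}$ gives the same bound with a smaller $k$. Since $\beta h^{1/3}=2c^{2/3}/M$, \eqref{inv} yields our first result. Here and below
\[
v=v(x)=\sqrt{(x_+-x)(x-x_-)} .
\]

\begin{theorem}\label{thEdge}
Assume \eqref{H} and fix $L>0$. If $x\in[x_-,x_+]$ and $cv^3\le L$, then $|\rho(x)-\rho_c(x)|\le Cc^{2/3}/M$. If $x>0$ lies outside $[x_-,x_+]$, then
\begin{equation}
\boxed{\;|\rho(x)-\rho_c(x)|\le\frac{C\,c^{2/3}}{Mx}\,e^{-kT(x)}\;}
\end{equation}
\end{theorem}

\section{Corrections to the crossover density inside the spectrum}\label{secBulk}

Lemma \ref{lemu} deteriorates when $cv^3$ is large, because $\omega^p$ ignores the slow variation of $d_p$ and $b_p$. We now replace $\omega^p$ by a WKB wave, cut off just before its turning point, and then bound the effect of the cutoff at $p=1$.

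Fix $0<\sigma<2/\beta_0$ and an integer $K\ge1$, and set
\[
K'=2K+6,\qquad\lambda=\sqrt{\sigma\beta_0/2}<1,\qquad\tau=\sigma/\lambda,\qquad\delta=(1-\lambda)/4 .
\]
Then $\tau\eps/h\le\lambda$. Let $x\in(x_-,x_+)$, $v=v(x)$, and
\[
\he=\eps/v^3,\qquad\hh=h/v^3 ,
\]
so that $\he\le C\hh$. We use the coordinates $z=xe^{\xi+i\eta}$ and the boxes
\[
\mathcal B_j=\{|\xi|\le jav^2,\ 0\le\eta\le jav^2\},\qquad j=1,2,3 .
\]
The symbol $o(1)$ denotes a quantity that tends to $0$ with $a$ and $\hh$, uniformly in all other variables. We first fix a small $a$ and then assume that $\hh$ is small enough. In the boxes $\kappa\asymp v^2$. All constants are independent of $x$.

\subsection{An approximate solution via the WKB method}

Let
\[
V(s,z)=\sqrt{v(z)^2-4sz},\qquad W(s,z)=\tfrac12\big(z-d(s)-iV\big),\qquad W_0=W(0,x).
\]
One checks that $V^2=4b^2-(z-d)^2$. Hence $W+b^2/W=z-d$ and $W-b^2/W=-iV$, and $\partial_z\ln W=i/V$.

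Define $s_1<s_2$ by $V(s_1,x)=\delta v$ and $V(s_2,x)=\delta v/2$. Both numbers, and their difference, are of order $v^2$. On $[0,s_2]$ we have $4b^2\ge V(s,x)^2\ge kv^2$ and $b^2=q+O(v^2)$. So $b\ge k$ there, and $s_2\le q-k$.

We work on a complex neighbourhood of $[0,s_2]\times\{x\}$ whose radius is a small multiple of $v^2$, and which we shrink finitely many times. Call a holomorphic function $S(s,z)$ on it \emph{admissible} if
\[
S(0,z)=0,\qquad\partial_sS=\ln W_0+O(v).
\]
For example, $S_{00}=\int_0^s\ln W$ is admissible. Substituting $F_p=\exp(S(p\eps,z)/\eps)$ in \eqref{sys} leaves, at $s=p\eps$, the relative defect
\[
\cE[S]=X+Y+d(s)+\eps-z-\frac{hz}s\,\partial_zS,
\]
where
\[
X=e^{(S(s+\eps)-S(s))/\eps},\qquad Y=b(s-\eps)^2\,e^{(S(s-\eps)-S(s))/\eps}.
\]

Regard $\eps$ and $h$ for the moment as independent complex variables of modulus at most $kv^3$. If $S$ is admissible, then $\cE[S]$ is holomorphic in all four variables. Cauchy's estimates give $\partial_s^2S=O(1/v)$ and $s^{-1}\partial_zS=O(1/v)$. Therefore
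\begin{equation}\label{XY}
X=W_0+O(v),\qquad Y=q/X+O(v^2)=\overline{W_0}+O(v).
\end{equation}
Since $W_0-\overline{W_0}=-iv$, it follows that
\begin{equation}\label{Ev2}
\cE[S]=(X-W_0)(X-\overline{W_0})/X+O(v^2)=O(v^2).
\end{equation}

We construct $S^*=\sum_{m+n\le K'}\eps^mh^nS_{mn}$ by induction on the degree. The defect of $S_{00}$ vanishes at $\eps=h=0$. Suppose that the sum of the terms of degree less than $j$ is admissible, and that its defect has no term of degree less than $j$. By \eqref{Ev2}, the coefficients $E_{mn}$ of degree $j$ in this defect are $O(v^{2-3j})$. Adding $\eps^mh^nS_{mn}$ changes $E_{mn}$ by $-iV\partial_sS_{mn}$. We therefore take $S_{mn}=\int_0^sE_{mn}/(iV)$. Then
\begin{equation}\label{Smn}
\partial_sS_{mn}=O(v^{1-3(m+n)}),\qquad m+n\ge1,
\end{equation}
so the new sum is admissible. The first step gives
\begin{equation}\label{first}
\partial_sS_{01}=-\frac{2z}{V\,(V+v(z))},\qquad\partial_sS_{10}=-\frac12\,\partial_s\ln(WV).
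\end{equation}
At the end, by the Schwarz lemma,
\begin{equation}\label{Estar}
\cE[S^*]=O\big(v^2(|\he|+|\hh|)^{K'+1}\big).
\end{equation}

\subsection{Matching with the crossover solution}

For small $\beta$ no fixed power of $h$ is as small as $\eps$. We remove this part of the defect by using the exact function $w$. Let $W^*(z)$ be the value of $e^{\partial_sS^*}$ at $s=\eps=0$. By \eqref{Estar} it solves \eqref{ric} up to $O(v^2\hh^{K'+1})$, so
\[
h\,\partial_\eta(w-W^*)=i(w+W^*+1+q-z)(w-W^*)+O(v^2\hh^{K'+1}).
\]
In $\mathcal B_3$ we have $\Im W^*\le-v/4$, $\Im w\le0$ and $\Im z\ge0$. Thus the coefficient of $w-W^*$ has real part at least $v/4$. Also $w-W^*=O(v)$ by Lemma \ref{lemw}. Integrating downwards from the top of $\mathcal B_3$, we obtain
\begin{equation}\label{Delta}
\Delta:=\ln(w/W^*)=O(v\hh^{K'+1})\qquad\text{in }\mathcal B_2 .
\end{equation}

From now on $z\in\mathcal B_2$ and $S=S^*+s\Delta$. With $X,Y$ computed for $S^*$,
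\[
\cE[S]=\cE[S^*]+X(e^\Delta-1)+Y(e^{-\Delta}-1)-hz\Delta' .
\]
This vanishes at $s=\eps=0$, by \eqref{ric}. By \eqref{XY}, \eqref{Estar}, \eqref{Delta} and Cauchy's estimates, its derivative in $s$ is $O(\hh^{K'})$ and its derivative in $\eps$ is $O(\hh^{K'}/v)$. Hence
\begin{equation}\label{Efinal}
|\cE[S]|\le Cv^2\he\,\hh^{K'}(1+pv)\qquad\text{at }s=p\eps .
\end{equation}

Put $g_p=e^{S(p\eps,z)/\eps}/(b_0\cdots b_{p-1})$. Then $g_0=1$ and $\cL g=-\cE[S]\,g$. With $s=p\eps$, \eqref{Smn} and \eqref{Delta} give
\[
\ln|g_p|=M\int_0^s\ln\frac{|W|}b\,ds'+Mh\Re S_{01}+O(pv\hh^2)+O(1).
\]
For real $z$ we have $|W|=b$, and $\partial_\eta\ln|W|=-(1+o(1))\,x/V(s',x)$. Moreover $\Re\partial_sS_{01}\le-k/v^2$ by \eqref{first}. Therefore
\begin{equation}\label{gsize}
|g_p|\le C\exp\Big(-k\hh\,pv-(1-o(1))\,M\eta\,\frac{v-V(s,x)}2\Big).
\end{equation}

Choose a smooth function $\chi(s)\in[0,1]$, equal to $1$ for $s\le s_1$ and to $0$ for $s\ge s_2$, with $\chi'=O(v^{-2})$ and $\chi''=O(v^{-4})$. The sequence to be estimated is
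\[
y_p=f_p-\chi(p\eps)\,g_p,\qquad y_0=0 .
\]
We have $\cL y=R+R'$, where $R'=\chi\,\cE[S]\,g$ and $R$ comes from the differences of $\chi$. By \eqref{Efinal} and \eqref{gsize},
\begin{equation}\label{Rp}
\|R'\|_1\le Cv\he\,\hh^{K'-2}.
\end{equation}
By \eqref{XY}, $b_pg_{p+1}-b_{p-1}g_{p-1}=O(v)g_p$. Hence $R_p=O(\eps/v+\eps^2/v^4)\,g_p$. It vanishes unless $s_1-\eps\le p\eps\le s_2+\eps$, in which case $pv\asymp1/\he$. So
\begin{equation}\label{R}
|R_p|\le Cv^2\he,\qquad\|R\|_1\le Cv\,e^{-(1-2\delta)Mv\eta/2}.
\end{equation}

We also need a rough bound on $y$. From \eqref{Smn} and the definition of $\Delta$,
\[
\ln g_p-p\ln\omega=O\big(\he\,pv(1+pv)\big).
\]
Both $|g_p|$ and $|\omega|^p$ are at most $Ce^{-k\hh pv}$, the second by Lemma \ref{lemw}. Where $\chi\ne1$ we have $\he\,pv\ge k$. Thus $|\omega^p-\chi g_p|\le C\he\,pv(1+pv)e^{-k\hh pv}$ for all $p$. Together with Lemma \ref{lemu}, this gives
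\begin{equation}\label{rough}
\|y\|_{-1}\le C\he\,\hh^{-3}\qquad\text{in }\mathcal B_2 .
\end{equation}

\subsection{Control of the error via a weighted energy}

We estimate $y_1(x)$ in four steps.

\medskip\noindent\emph{Step 1: the top of $\mathcal B_1$.}
From a point of the top side, follow the line $\dot z/z=i\mp k_1$ up to the top of $\mathcal B_2$, where $k_1$ is a small multiple of $a$. By \eqref{energy} and \eqref{poinc},
\begin{align*}
\frac h2\frac d{d\eta}\|y\|_{-1}^2&\ge k_1Q_\pm(y)+(\Im z-Ck_1v^2)\|y\|_0^2-C\|y\|_{-1}\|\cL y\|_1\\
&\ge kv\|y\|_{-1}^2-C\|y\|_{-1}\|\cL y\|_1 .
\end{align*}
On this line $\|R\|_1\le Cve^{-k/\he}$. When we integrate downwards, the initial bound \eqref{rough} is multiplied by $e^{-k/\hh}$. With \eqref{Rp} we obtain
\begin{equation}\label{top}
\|y\|_{-1}\le C\he\,\hh^{K'-2}\qquad\text{on the top of }\mathcal B_1 .
\end{equation}

\medskip\noindent\emph{Step 2: the weights.}
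Fix a smooth convex function $\psi(t)$ that equals $\max(t,\delta^2/2)$ outside $(0,\delta^2)$. For real $p\ge0$ put
\[
\tilde V_p=v\sqrt{\psi(1-4xp\eps/v^2)} .
\]
Then $kv\le\tilde V_p\le v$, $\tilde V_p^2\ge v^2-4xp\eps$ and $|\partial_p\tilde V_p|\le2x\eps/\tilde V_p$. With $p_0=1/(av)$, define
\begin{gather*}
\Phi_p=\frac{\tau\eta}{2h}(v+\tilde V_p)-\sigma\ln\Big(1+\frac p{p_0}\Big),\qquad
\Lambda_p=x\eta+\frac{\tau\tilde V_p}{p+p_0},\\
\mu_p=\frac1{1+e^{-2\Phi_p}},\qquad\nu_p=\mu_p(1-\mu_p),\qquad\gamma_p=\frac{\lambda\nu_p\Lambda_p}{\tilde V_p^2}.
\end{gather*}
Since $\tau\eps/h\le\lambda$ and $\sigma=\lambda\tau$, we have $|\partial_p\Phi_p|\le\lambda\Lambda_p/\tilde V_p$. As $d\mu/d\Phi=2\nu$,
\begin{equation}\label{mu}
|\partial_p\mu_p|\le2\gamma_p\tilde V_p,\qquad\frac h2\,\partial_\eta\mu_p\ge\tau\tilde V_p\,\nu_p .
\end{equation}
For $j=1,2$ we have $\partial_p^j\tilde V_p=O(v(\he v)^j)$. In $\mathcal B_1$ it follows that $\partial_p^j\Phi_p=o(v^j)$ and $\partial_p^j\Lambda_p=o(v^j)\Lambda_p$. Also $\Lambda_p=o(v^2)$. Therefore
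\begin{equation}\label{gam}
\gamma_p=o(1)\,\nu_p,\qquad\partial_p^j\gamma_p=o(v^j)\,\gamma_p\quad(j=1,2).
\end{equation}

\medskip\noindent\emph{Step 3: a complex multiplier.}
Let $A_p=x-d_p$ and $Z_p=\gamma_pA_p-i\mu_p$. Since $y$ is holomorphic,
\begin{align}
\Re\sum_pZ_p\bar y_p(\cL y)_p={}&\sum_p\frac h{2p}\big(\gamma_pA_p\,\partial_\xi-\mu_p\,\partial_\eta\big)|y_p|^2\notag\\
&+\sum_p\big[\gamma_pA_p(\Re z-d_p)+\mu_p\Im z\big]|y_p|^2\label{mult}\\
&-\sum_pb_p\Re\big[(Z_p+\bar Z_{p+1})\,\bar y_py_{p+1}\big].\notag
\end{align}
Recall that $4b(s)^2=(x-d(s))^2+v^2-4xs$ and $\eps=o(v^2)$. So both $4b_p^2$ and $4b_{p-1}^2$ are at most $A_p^2+\tilde V_p^2+o(v^2)$. By \eqref{mu} and \eqref{gam}, for $p'=p-1$ or $p+1$,
\[
|Z_p+\bar Z_{p'}|\le(\gamma_p+\gamma_{p'})\big(A_p^2+\tilde V_p^2+o(v^2)\big)^{1/2}.
\]
By \eqref{gam} again, $\gamma_{p-1}+2\gamma_p+\gamma_{p+1}=4\gamma_p(1+o(v^2))$. Using $2|y_py_{p+1}|\le|y_p|^2+|y_{p+1}|^2$, we bound the modulus of the last sum in \eqref{mult} by
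\[
\sum_p\gamma_p\big(A_p^2+\tilde V_p^2+o(v^2)\big)|y_p|^2 .
\]
Since $\Re z-d_p=A_p+o(v^2)$, the terms $\gamma_pA_p^2$ cancel. The last two lines of \eqref{mult} are thus together at least
\begin{equation}\label{low}
\sum_p\big[\mu_p\Im z-(\lambda+o(1))\,\nu_p\Lambda_p\big]|y_p|^2 .
\end{equation}

\medskip\noindent\emph{Step 4: integration.}
Multiply \eqref{mult} by $E=e^{-v|\xi|/h}$, integrate over $\mathcal B_1$, and integrate the first line by parts. By \eqref{mu}, \eqref{gam} and \eqref{low}, the coefficient of $E|y_p|^2$ in the interior is at least
\[
\mu_p\Im z+\frac{\tau\tilde V_p\nu_p}p-o(1)\frac{v\nu_p}p-(\lambda+o(1))\,\nu_p\Lambda_p\ \ge\ \frac{kv\nu_p}p .
\]
Here we used $\mu_p\ge\nu_p$, $\Im z=(1+o(1))x\eta$ and $\lambda<1$.

Since $|Z_p|\le C\mu_p$ and $\mu_p^2/\nu_p=e^{2\Phi_p}$, this positive term absorbs $|Z_py_pR_p|$ at the cost of $Cv^{-1}p\,e^{2\Phi_p}|R_p|^2$. On the support of $R$ we have $\tilde V_p\le(\delta+o(1))v$. As $\lambda(1+\delta)<1-3\delta$, this gives $e^{\Phi_p}\le C\he^\sigma e^{(1-3\delta)Mv\eta/2}$ there. By \eqref{R},
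\[
\sum_pp\,e^{2\Phi_p}|R_p|^2\le Cv^2\he^{2\sigma}e^{-\delta Mv\eta}.
\]
The term containing $R'$ is at most $C\|y\|_{-1}\|R'\|_1$, which we bound by \eqref{Rp} and \eqref{rough}. On the top side we use \eqref{top}. On the vertical sides we use \eqref{rough} and $E=e^{-a/\hh}$. Finally $\int E\,d\xi\le2h/v$. After division by $h^2/v$, these four contributions give, in the same order,
\[
\frac vh\int_{\eta=0}E\sum_p\frac{\mu_p}p|y_p|^2\,d\xi\le C\Big(\he^{2\sigma}+\he^2\hh^{K'-6}+\he^2\hh^{2K'-4}+\he^2\hh^{-7}e^{-a/\hh}\Big).
\]
The right-hand side is $O(\he^{2\sigma}+\he^2\hh^{2K})$.

Now apply Lemma \ref{lempt} with $\ell=1/v$. On its segment $|\xi|\le Ch/v$, so $E\ge k$. At $\eta=0$ we have $\mu_p\ge\frac12(1+p/p_0)^{-2\sigma}\ge ke^{-p/(1+\ell)}$. The last estimate therefore bounds the mean of $H^2$ over $[0,\ell]$. By \eqref{Efinal}, \eqref{gsize} and \eqref{R}, the supremum in the lemma is $O(v^2\he\,(\hh^{K'}+e^{-k/\he}))$. We conclude that
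\begin{equation}\label{y1}
|y_1(x)|\le Cv\,(\he^\sigma+\he\,\hh^K).
\end{equation}

\subsection{The pointwise expansion}

At $z=x$ we have
\[
\sqrt q\,u_1=\sqrt q\,y_1+e^\Delta\big[e^{S^*(\eps,x)/\eps}-W^*(x)\big].
\]
The bracket is holomorphic and $O(v)$ for complex $|\eps|,|h|\le kv^3$, and it vanishes at $\eps=0$. Hence it equals
\[
\sum_{m\ge1,\ m+n\le K}\eps^mh^n\,w_{mn}(x)+O(v\he\,\hh^K),\qquad w_{mn}=O(v^{1-3(m+n)}).
\]
The coefficients are determined by the recursion for $S_{mn}$ and depend only on $q$ and $x$. By \eqref{first},
\[
w_{10}=W_0\,\big(\tfrac12\partial_s\ln W+\partial_sS_{10}\big)\big|_{s=0}=xW_0/v^2 ,
\]
and $\Im W_0=-v/2$. Set $\rho_{mn}=-\Im w_{mn}/(\pi qx)$. Combining \eqref{inv}, \eqref{Delta} and \eqref{y1}, we have proved the following.

\begin{theorem}\label{thBulk}
Assume \eqref{H}, and fix $K\ge1$ and $0<\sigma<2/\beta_0$. There is $L>0$ such that, for all $x\in(x_-,x_+)$ with $cv^3\ge L$,
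\begin{equation}\label{exp}
\boxed{\;\rho(x)=\rho_c(x)+\sum_{\substack{m\ge1,\ n\ge0\\ m+n\le K}}\frac{\rho_{mn}(x)}{M^mc^n}
+O\Big(\frac{1}{Mv^2(cv^3)^K}+\frac v{(Mv^3)^\sigma}\Big)\;}
\end{equation}
The coefficients $\rho_{mn}$ depend only on $q$ and $x$, and $\rho_{10}=1/(2\pi qv)$.
\end{theorem}

Every term of the sum carries a factor $1/M$: the crossover density already contains all the corrections that involve $1/c$ alone.

\section{Distance in total variation}\label{secTV}

\subsection{The rate below $\beta=2$}

Let $\beta_0<2$, and take $K=1$ and $1<\sigma<2/\beta_0$ in Theorem \ref{thBulk}. Near each edge $dx\asymp v\,dv$. The integral of $|\rho-\rho_c|$ over the region $cv^3\ge L$ is therefore at most
\[
C\int_{v^3\ge Lh}\Big(\frac\eps v+\frac{\eps h}{v^5}+\eps^\sigma v^{1-3\sigma}\Big)dx\le C(\eps+\eps^\sigma h^{1-\sigma})\le C\eps .
\]
The rest of $[x_-,x_+]$ has length $O(c^{-2/3})$. By Theorem \ref{thEdge}, this set and the two tails contribute $O(\eps)$, even with a polynomial weight. Thus
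\begin{equation}\label{wTV}
\int_0^\infty(1+x^3)\,|\rho-\rho_c|\,dx\le C\eps .
\end{equation}
If $\beta_0\ge2$, then $\sigma<1$, and the same computation gives the bound $C\eps^\sigma$.

For the lower bound, expand \eqref{sys} with $p=1$, and \eqref{ric}, as $z\to-\infty$. The second moments of $\rho$ and $\rho_c$ come out as $1+q+h-\eps$ and $1+q+h$. By \eqref{wTV}, for $\beta_0<2$ and every $B>0$,
\[
\eps\le\int x^2|\rho-\rho_c|\,dx\le B^2\int|\rho-\rho_c|\,dx+\frac{C\eps}B .
\]
Taking $B=2C$ completes the proof of \eqref{main}.

\subsection{The threshold $\beta=2$}

Let $\beta=2$, fix $q$ and let $N\to\infty$. Let $\pi_n$ be the orthonormal polynomials for the weight $x^{M-N}e^{-Mx}$, with positive leading coefficients, and put $\varphi_n=x^{(M-N)/2}e^{-Mx/2}\pi_n$. We use two classical facts. The first is the identity \cite[Section 6]{HT}
\[
(x\rho)'=-\varphi_N\varphi_{N-1}/\sqrt q .
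\]
The second is the Plancherel--Rotach formula for Laguerre polynomials with a large parameter (see \cite{DGS}). Locally uniformly in $(x_-,x_+)$, it gives
\[
\varphi_N\varphi_{N-1}=\frac1{\pi v}\Big(\frac{x-1-q}{2\sqrt q}+\sin M\Theta\Big)+o(1),\qquad\Theta(x)=\int_x^{x_+}\frac{v(t)}t\,dt .
\]

Take a smooth $\chi_0$ with values in $[0,1]$ and compact support in $(x_-,x_+)$. Let $\phi=\chi_0\,xv^{-1}\sin M\Theta$. Then $|\phi'|\le M+O(1)$, and an integration by parts gives
\[
\int x\rho\,\phi'\,dx\longrightarrow\int\frac{x\chi_0}{2\pi\sqrt q\,v^2}\,dx .
\]
By \eqref{Delta}, on the support of $\chi_0$ the function $x\rho_c$ is $O(M^{-2})$ plus a polynomial in $h=1/M$ with fixed smooth coefficients. Hence $\int x\rho_c\,\phi'\,dx\to0$, and
\[
\liminf M\int|\rho-\rho_c|\,dx\ge k\int\frac{\chi_0}{v^2}\,dx .
\]
The right-hand side is unbounded as $\chi_0\uparrow1$. We have thus established our central result.

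\begin{theorem}\label{thTV}
Assume \eqref{H}. If $\beta_0<2$, then
\begin{equation}
\boxed{\;\frac kM\le\int_0^\infty|\rho(x)-\rho_c(x)|\,dx\le\frac CM\;}
\end{equation}
with $k,C>0$ depending only on $q_0,c_0,\beta_0$. If $\beta_0\ge2$, the integral is $O(M^{-\sigma})$ for every fixed $0<\sigma<2/\beta_0$. For $\beta=2$ and fixed $q\in(0,1)$, the product of the integral with $M$ tends to infinity as $N\to\infty$.
\end{theorem}

\section{Conclusions}\label{secConcl}

The crossover density was obtained in \cite{ABMV} as a limit at fixed $c$. We have shown that, for $q$ away from $0$ and $1$, it describes the mean density at finite size with an error of exact order $1/M$, from $\beta$ of order $1/M$ up to any fixed $\beta<2$. Equivalently, in this range it predicts the expected number of eigenvalues in every Borel set up to one bounded constant.

Our estimates do not cover the hard edge $q=1$, and they are not uniform as $q\to0$ or $c\to0$. For $\beta\ge2$ we have not determined the exact order of the distance. The oscillating terms of \cite{DF} suggest $(\ln M)/M$ at $\beta=2$ and $M^{-2/\beta}$ for $\beta>2$.

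\appendix
\section{Derivation of \eqref{sys}}\label{app}

Let $t_i=x_i/(z-x_i)$ with $z\notin[0,\infty)$. Write $e_p$ for $e_p(t_1,\dots,t_N)$, with superscripts indicating omitted variables. We have
\[
\partial_{x_i}t_i=\frac{1+t_i}z-\partial_zt_i,\qquad\frac{t_i}{x_i}=\frac{1+t_i}z,\qquad\frac{t_i-t_j}{x_i-x_j}=\frac{(1+t_i)(1+t_j)}z .
\]
Consider the vector field $\Xi_i=t_ie_{p-1}^{(i)}$, for which $\Xi_i-\Xi_j=(t_i-t_j)e_{p-1}^{(ij)}$. The product of $\Xi_i$ with \eqref{jpdf} vanishes at $x_i=0$, on the diagonals and at infinity, and its derivative in $x_i$ is integrable. So the divergence of this product integrates to zero. After multiplication by $z$, this reads
\begin{align*}
z\,\partial_z\mathbb Ee_p=\frac\beta2\,\mathbb E\Big[&(M-N+1)\sum_i(1+t_i)e_{p-1}^{(i)}-Mz\,p\,e_p\\
&+\sum_{i\ne j}(1+t_i)(1+t_j)e_{p-1}^{(ij)}\Big].
\end{align*}
Counting monomials, the first sum is $(N-p+1)e_{p-1}+pe_p$, and the second is
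\[
(N-p+1)(N-p)e_{p-1}+2p(N-p)e_p+p(p+1)e_{p+1}.
\]
The bracket therefore equals
\[
p(p+1)e_{p+1}+p(M+N-2p+1-Mz)e_p+(N-p+1)(M-p+1)e_{p-1}.
\]
Substituting $\mathbb Ee_p=M^pF_p/p!$ gives \eqref{sys}.

\end{document}
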